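\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\oS}{\overline{S}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\ch}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Soshnikov's theorem for conditional measures]{Soshnikov's Central Limit Theorem\\ for Conditional Measures of the Sine Process\\ and the Mutual Information of Several Intervals}
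\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sine process is conditioned on its restriction to a fixed finite union of intervals dilated by a factor $R$. For a Lipschitz function with compact support, the conditional law of the rescaled additive functional is approximated by a translate of the convolution of a Gaussian law with a linear image of a discrete Gaussian law. The mean Kolmogorov--Smirnov error decays as a power of $R$. The mutual information of the intervals converges, also with power speed, to an explicit expression in the theta function of the hyperelliptic curve branched at their endpoints. Both results hold as well for the circular unitary ensemble and, at density at most $1/2$, for the discrete sine process and the periodic XX chain. For two intervals in the finite models we also find the limit spectrum of the conditional kernel.
\end{abstract}

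\maketitle

The sine process is the determinantal point process on $\RR$ with correlation kernel $\sin\pi(x-y)/\pi(x-y)$. For a configuration $X$ and a real function $f$ write $S_f=\sum_{x\in X}f(x)$ and $\oS_f=S_f-\E S_f$. By a theorem of Soshnikov \cite{Sosh}, for regular $f$ the variable $\oS_{f(\cdot/R)}$ is asymptotically Gaussian, with variance
\begin{equation}\label{sigma}
\sigma(f)^2=\frac1{4\pi^2}\iint\frac{|f(x)-f(y)|^2}{|x-y|^2}\,dx\,dy .
\end{equation}
Bufetov \cite{Buf} estimated the speed of this convergence in the Kolmogorov--Smirnov metric $d_{KS}$; see \cite{BG} for the sine-$\beta$ process. We ask what becomes of the theorem when all particles in several long intervals are observed, and whether the Gaussian limit accounts for all the dependence between such intervals. It does not, and we compute the missing part.

Four models are treated together. Let $n\in\mathbb N\cup\{\infty\}$, $\TT_n=\RR/n\ZZ$, $\TT_\infty=\RR$, and $0\le\varepsilon\le1/2$. If $\varepsilon=0$, let $\mm$ be the Lebesgue measure on $\TT_n$. Otherwise let $\mm$ be $\varepsilon$ times the counting measure on a translate of $\varepsilon\ZZ$, where $n/\varepsilon\in\mathbb N$ if $n$ is finite. Consider the determinantal process on $(\TT_n,\mm)$ with kernel
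\[
\frac{\sin\pi(x-y)}{n\sin(\pi(x-y)/n)} .
\]
For $n=\infty$ it is the sine process or the discrete sine process of density $\varepsilon$. For finite $n$ it is the circular unitary ensemble or the law of the spins in the ground state of the periodic XX chain with $n$ spins up. For $R\le n$ rescale by the map $x\mapsto\frac n{\pi R}\tan\frac{\pi x}n$, which is $x\mapsto x/R$ if $n=\infty$. \emph{From now on $X$ is the rescaled configuration}, and $X_A=X\cap A$. Thus for the sine process $S_f$ now stands for the former $S_{f(\cdot/R)}$.

Fix $k\ge2$ and $a_1<b_1<\dots<a_k<b_k$. Put $J_j=[a_j,b_j)$ and $J=\bigcup J_j$. The complement $G$ of $J$ in $\RR\cup\{\infty\}$ consists of the \emph{gaps} $G_j=[b_j,a_{j+1})$, $j<k$, and the unbounded gap $G_k$. Let $\HH$ be the Hilbert space of real functions modulo constants with norm \eqref{sigma} and inner product $\sigma(f,g)$. Let $\HH(A)$ be the subspace of functions vanishing outside $A$, and $\KK$ the subspace of functions constant on each gap. For $j<k$ let $\phi_j$ be the function of least norm equal to $1$ on $G_j$ and to $0$ on the other gaps. Every $f\in\HH$ has an orthogonal decomposition
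\begin{equation}\label{dec}
f=f_0+\sum_{j<k}c_j\phi_j+f_1,\qquad f_0\in\HH(J),\quad f_1\in\KK^\perp .
\end{equation}

Put $\Sigma=(\sigma(\phi_i,\phi_j))_{i,j<k}$, let $\gamma$ be the density of $\mathcal N(0,\Sigma)$, and set
\[
\vartheta(t)=\sum_{m\in\ZZ^{k-1}}\gamma(t+m)=\sum_{m\in\ZZ^{k-1}}\exp(-2\pi^2m\cdot\Sigma m+2\pi i\,m\cdot t).
\]
This is the Riemann theta function of the curve $w^2=\prod(x-a_j)(x-b_j)$, whose period matrix is $2\pi i\Sigma$. The \emph{discrete Gaussian law} $\DD_t$ is the probability measure on $t+\ZZ^{k-1}$ with weights $\gamma/\vartheta(t)$. Let $N_j$ be the number of particles in $G_j$, and let $Z=(\oS_{\phi_j})_{j<k}$. The difference $Z_j-N_j$ is a function of $X_J$, and hence so is $\DD_Z$.

\begin{Theorem}\label{T1}
There is $\delta=\delta(J)>0$ such that, as $R\to\infty$, uniformly in $n\in[R,\infty]$ and $\varepsilon\le 1/2$, the vector $Z$ converges in distribution to $\mathcal N(0,\Sigma)$ and
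\[
\E\,d_{TV}\bigl(\Law(Z\mid X_J),\DD_Z\bigr)=O(R^{-\delta}).
\]
For every real Lipschitz function $f$ with compact support, decomposed as in \eqref{dec}, we have, with the same uniformity,
\[
\E\,d_{KS}\Bigl(\Law(\oS_f-\oS_{f_0}\mid X_J),\ (c\cdot\DD_Z)*\mathcal N\bigl(0,\sigma(f_1)^2\bigr)\Bigr)=O(R^{-\delta}),
\]
where $c\cdot\DD_Z$ is the image of $\DD_Z$ under $t\mapsto\sum c_jt_j$.
\end{Theorem}

The conditional measure in one interval, given the configuration outside it, has a fixed number of particles \cite{Ghosh}; it is identified in \cite{BufCond}, and its local statistics are found in \cite{KM}. Discrete Gaussian laws are familiar from multi-cut matrix models with analytic potential \cite{Shch,BoGu}. In our setting the potential is random, and its singularities lie at microscopic distance from the edges.

Let $I(J)$ be the mutual information of $X_{J_1},\dots,X_{J_k}$, that is, the relative entropy of their joint law with respect to the product of their laws. Put
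\[
\Lambda(J)=\prod_{i<j}\frac{|a_i-a_j|\,|b_i-b_j|}{|a_i-b_j|\,|a_j-b_i|},\qquad
\II(J)=\frac18\log\Lambda(J)+\int_{[0,1]^{k-1}}\vartheta(t)\log\frac{\vartheta(t)}{\vartheta(0)}\,dt .
\]

\begin{Theorem}\label{T2}
There is $\delta=\delta(J)>0$ such that, as $R\to\infty$, uniformly in $n\in[R,\infty]$ and $\varepsilon\le1/2$,
\[
I(J)=\II(J)+O(R^{-\delta}).
\]
\end{Theorem}

By Proposition~\ref{Pdet} below, the Gaussian families indexed by $\HH(J_1),\dots,\HH(J_k)$ have mutual information $\frac18\log\Lambda(J)-\log\vartheta(0)$. Soshnikov's limit therefore misses the strictly positive term $\int\vartheta\log\vartheta$, which comes from the integrality of the numbers $N_j$.

For finite $n$, the conditional law of $X_G$ given $X_J$ is determinantal. Its kernel is the projection $P^X$ in $L_2(G,\mm)$ onto the polynomials in $e^{2\pi ix/n}$ of degree less than $n$ that vanish on $X_J$. Let $\lambda_i$ be the eigenvalues of $P^X1_{G_1}P^X$.

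\begin{Theorem}\label{T3}
Let $k=2$. Let $F$ be continuous on $[0,1]$, with $|F(\lambda)|\le C(\lambda(1-\lambda))^\alpha$ for some $C,\alpha>0$. As $R\to\infty$, uniformly in finite $n\ge R$ and $\varepsilon\le1/2$,
\[
\E\,\biggl|\sum_iF(\lambda_i)-\sum_{t\in Z+\frac12+\ZZ}F\Bigl(\frac1{1+e^{t/\Sigma}}\Bigr)\biggr|\to0 .
\]
\end{Theorem}

This covers the von Neumann and R\'enyi entanglement entropies between the two gaps after a measurement on $J$. Their means were predicted by Khanna and Vasseur \cite{KV} with the replica method; see also \cite{KR} for the dependence on the outcome. By the Jacobi triple product, Theorems~\ref{T1} and~\ref{T3} give their formula at the free fermion point. We make no attempt to optimize $\delta$.

The proofs rest on the fact that $\oS_f$ is almost independent of $X_J$ when the conjugate function of $f$ vanishes on $J$. We work with finite $n$ and large $R$, and let $n\to\infty$ at the end.

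The Cayley transform identifies $\RR\cup\{\infty\}$ with a unit circle, called the \emph{reference circle}. The rescaling becomes an automorphism $\zeta=e^{2\pi ix/n}\mapsto u$ of the disc, and
\begin{equation}\label{mob}
\frac2{R(1+x^2/R^2)}\le\Bigl|\frac{du}{dx}\Bigr|\le\frac{2\pi^2}R,\qquad |x|\le n/2 .
\end{equation}
Functions and sets keep their names under these maps. Cross-ratios, the form $\sigma$ and the conjugation $f\mapsto\tilde f$, with multiplier $-i\sgn\xi$, are M\"obius invariant. (In the notation of \cite{Buf}, $\tilde f=i\mathring f$.) We have
\begin{equation}\label{forms}
\sigma(f,g)=\frac1{2\pi}\int f\,d\tilde g=-\frac1{2\pi^2}\iint\log|u-u'|\,df(u)\,dg(u').
\end{equation}
Hence $f\perp\HH(A)$ if and only if $\tilde f$ is constant on each component of $A$, and $\KK^\perp=\{f:\tilde f\in\HH(G)\}$.

We need to let $J$ degenerate. Assume that on the reference circle each gap has length at least $c_0$ and each $J_j$ has length at least $1/\kappa$, where $\kappa\ge2$. Positive constants $C,c,\delta$ depend only on $k$ and $c_0$ and may change from line to line. We write $x\lesssim y$ for $x\le C\kappa^Cy$. By \eqref{sigma}, $\Sigma\ge c$.

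Let $|f|_*$ be the $L_{4/3}$-norm of the derivative of $f$ on the reference circle. Up to constants it dominates $\sigma(f)$, the oscillation of $f$, and $|\tilde f|_*$. By \eqref{mob},
\begin{equation}\label{pull}
\|df/dx\|_{L_{4/3}(\TT_n)}\le CR^{-1/4}|f|_* .
\end{equation}

On a finite union of intervals put $\sC\mu(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\mu(y)\,dy}{x-y}$. This operator is bounded in $L_p$, $1<p<\infty$, with any weight that is a product of powers of the distances to the endpoints with exponents in $(-1,p-1)$. For this fact and the classical inversion formulas quoted below see \cite{GK}.

\begin{Proposition}\label{Pproj}
The orthogonal projections onto $\HH(J)$, $\HH(G)$, $\KK$ and $\KK^\perp$ have norm $\lesssim1$ with respect to $|\cdot|_*$. In particular, $|\phi_j|_*\lesssim1$ and $\Sigma\lesssim1$.
\end{Proposition}

\begin{proof}
Write $\Pi_A$ for the projection onto $\HH(A)$. For $A=[-1,1]$ the function $v=\Pi_Af$ is determined by $\sC v'=\tilde f'$ on $A$ and $\int v'=0$. The solution is $v'=-w^{-1}\sC(w\tilde f')$ with $w=\sqrt{1-x^2}$, so $\|v'\|_{4/3}\le C\|\tilde f'\|_{L_{4/3}(A)}$. A M\"obius map transfers this bound, with a constant $\lesssim1$, to each component $A_j$ of $A=J$ or $A=G$.

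Now write $v=\Pi_Af=\sum v_j$ with $v_j\in\HH(A_j)$. Then $v_j=\Pi_{A_j}(f-\sum_{i\ne j}v_i)$. On $A_j$ we have $|\tilde v_i'|\lesssim\|v\|_{L_1}$ for $i\ne j$. Since $v$ vanishes outside $A$, we have $\|v\|_{L_1}\lesssim\sigma(v)\le\sigma(f)$. This proves the bound for $\Pi_A$. Conjugation gives it for $\KK^\perp$, and hence for $\KK$. Finally, $\phi_j=\chi-\Pi_J\chi$ for a piecewise linear $\chi$ with the required values on the gaps.
\end{proof}

Let $\FF$ be the $\sigma$-algebra generated by $X_J$ and $N_1,\dots,N_k$. The next proof combines Stein's method with a displacement of the particles, in the spirit of \cite{Joh,LLW}. Here the displacement is confined to the gaps.

\begin{Proposition}\label{Pgauss}
For any $f$ we have
\begin{equation}\label{var}
\bigl|\,\|\oS_f\|_2-\sigma(f)\bigr|\le CR^{-1/4}|f|_* .
\end{equation}
If $|f_l|_*\le L$ for $l=1,\dots,d$, then on an extended probability space there is a centred Gaussian vector $Y$ with covariance $\sigma(f_l,f_{l'})$ such that
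\[
\|\oS_{f_l}-Y_l\|_2\le CdLR^{-1/32}.
\]
If all $f_l$ lie in $\KK^\perp$, then $Y$ can be taken independent of $\FF$.
\end{Proposition}

\begin{proof}
Assume $|f|_*\le1$ and $L=1$, and put $\omega=R^{-1/4}$. We work on $\TT_n$, in the $L_2(\mm)$-space of functions with $\varphi(x+n)=(-1)^{n-1}\varphi(x)$. The kernel of the process is the projection $P$ onto the frequencies $|\xi|<\pi$. The joint density of the particles is $\Omega^2$, where $\Omega$ is the normalized real Slater determinant of $P$. For an operator $A$ let $\widehat A$ be the sum of its actions in the $n$ variables. We use the identities
\begin{equation}\label{slater}
\|\widehat A\Omega-\tr(AP)\Omega\|=\|(1-P)AP\|_{HS},\qquad \|gP\|_{HS}=\|g\|_{L_2(\mm)} .
\end{equation}

Let $\hat f(\xi)=\int_0^nf(x)e^{-i\xi x}dx$. By \eqref{pull} and the Sobolev embedding,
\begin{equation}\label{sob}
n^{-1}\sum|\xi|^{3/2}|\hat f(\xi)|^2\le C\omega^2 .
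\end{equation}
Let $f^\flat$ be the part of $f$ with frequencies $|\xi|\le1$. Then $\sigma(f-f^\flat)$ and $\|f-f^\flat\|_{L_2(\mm)}$ are $O(\omega)$. On a lattice the second bound follows from the Cauchy--Schwarz inequality in each residue class modulo $2\pi/\varepsilon$. Frequencies of modulus at most $\pi+1$ are distinct modulo $2\pi/\varepsilon$, so $\|(1-P)f^\flat P\|_{HS}=\sigma(f^\flat)$. This proves \eqref{var}.

Let $f$ be one of the functions $f_l\in\KK^\perp$, and let $v$ be its conjugate function vanishing on $J$. Then $|v|\le C$. Choose $\tau\in[1/4,1/2]$, a multiple of $\varepsilon$ if $\varepsilon>0$, and let $T\varphi(x)=\varphi(x+\tau)$. Put $v^\circ(x)=v(x)$ if $[x,x+\tau]$ misses $J$, and $v^\circ(x)=0$ otherwise. By \eqref{pull}, $\|v-v^\circ\|_{L_2(\mm)}\le C\omega$. We claim that $D=v^\circ T-T^{-1}v^\circ$ satisfies
\[
\|(1-P)(D-2\sin(\pi\tau)f)P\|_{HS}\le C\omega .
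\]
By \eqref{slater} we may replace $v^\circ,f$ by $v^\flat,f^\flat$. The matrix element between frequencies $|\xi|<\pi<|\xi'|$ with $|\xi'-\xi|\le1$ is then
\[
n^{-1}\hat f(\xi'-\xi)\bigl[-i\sgn(\xi'-\xi)(e^{i\tau\xi}-e^{-i\tau\xi'})-2\sin\pi\tau\bigr].
\]
The bracket is $O(|\xi'-\xi|)$, and a given difference occurs $n|\xi'-\xi|/2\pi$ times. So the claim follows from \eqref{sob}.

Since $\tr DP=0$, we get $\widehat D\Omega=2\sin(\pi\tau)\oS_f\Omega+O(\omega)$. Let $X^i$ be $X$ with $x_i$ replaced by $x_i+\tau$. For a real symmetric function $\Theta$, pairing with $\Theta\Omega$ gives
\begin{multline}\label{ibp}
2\sin(\pi\tau)\,\E[\oS_f\Theta]\\=-\sum_i\int v^\circ(x_i)\bigl(\Theta(X^i)-\Theta(X)\bigr)\Omega(X)\Omega(X^i)\,d\mm^{\otimes n}+O(\omega\|\Theta\|_2).
\end{multline}
Take $\Theta=F(U)$, where $U=(\oS_{f_l})$ and $F$ is an $\FF$-measurable random smooth function. The moves occurring in \eqref{ibp} change neither $X_J$ nor the $N_j$, so they do not change $F$. They change $U_l$ by $g_l(x_i)$, where $g_l=Tf_l-f_l$ and $\|g_l\|_{L_2(\mm)}\le C\omega$ by \eqref{pull}.

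Apply Taylor's formula. The linear terms are $\langle\partial_lF(U)\Omega,\widehat A_l\Omega\rangle$ with $A_l=-v^\circ g_lT$, and $\widehat A_l\Omega=\tr(A_lP)\Omega+O(\omega)$ by \eqref{slater}. For the remainder use
\[
\sum_i\int g_l(x_i)^2|\Omega(X)\Omega(X^i)|\,d\mm^{\otimes n}\le\int g_l^2\,d\mm\le C\omega^2 .
\]
The choice $\Theta=U_l$ and \eqref{var} show that $\tr(A_lP)=2\sin(\pi\tau)\sigma(f,f_l)+O(\omega)$. Therefore
\begin{multline}\label{stein}
\Bigl|\E\Bigl[\oS_fF(U)-\sum_l\sigma(f,f_l)\partial_lF(U)\Bigr]\Bigr|\\
\le Cd^2\bigl(\omega\|F\|_\infty+\omega\|\partial F\|_\infty+\omega^2\|\partial^2F\|_\infty\bigr).
\end{multline}

Let $h$ be an $\FF$-measurable random $1$-Lipschitz function on $\RR^d$, and let $Y$ be independent of $X$ for the moment. Gaussian smoothing at scale $\omega^{1/2}$ changes $h$ by at most $(d\omega)^{1/2}$. After it, the partial derivatives of orders $1,2,3$ are bounded by $1$, $C\omega^{-1/2}$, $C\omega^{-1}$. With $F_l(y)=\E_Y\partial_lh(\sqrt t\,y+\sqrt{1-t}\,Y)$ we have
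\[
\frac d{dt}\E h(\sqrt t\,U+\sqrt{1-t}\,Y)=\frac1{2\sqrt t}\sum_l\E\Bigl[U_lF_l(U)-\sum_{l'}\sigma(f_l,f_{l'})\partial_{l'}F_l(U)\Bigr].
\]
So \eqref{stein} gives $|\E h(U)-\E h(Y)|\le Cd^3\omega^{1/2}$. By Kantorovich duality, the same bound holds for the mean Wasserstein distance between $\Law(U\mid\FF)$ and $\Law(Y)$. A measurable choice of optimal couplings \cite[Ch.~5]{Vil} yields a new $Y$, independent of $\FF$, with $\E|U-Y|\le Cd^3\omega^{1/2}$. By \eqref{var} and H\"older's inequality,
\[
\E(U_l-Y_l)^2=\E U_l^2-\E Y_l^2+2\E Y_l(Y_l-U_l)\le C\omega+C(\E|U_l-Y_l|)^{1/2},
\]
which gives the stated bound. For general $f_l$ repeat the argument with $v^\circ=v$ and nonrandom $F$ and $h$.
\end{proof}

To find the conditional law of the numbers $N_j$ we must move a particle from one gap to another. This is done by an exact rank one identity, a form of the boson--fermion correspondence.

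\begin{Proposition}\label{Pdisc}
We have $\E\,d_{TV}(\Law(Z\mid X_J),\DD_Z)\lesssim R^{-\delta}$.
\end{Proposition}

\begin{proof}
Put $\theta=R^{-1/128}$ and fix $i\ne j$. Let $e=e_i-e_j$, where $e_1,\dots,e_{k-1}$ is the standard basis and $e_k=0$. In the reference disc take points $w,z$ of modulus $1-\theta$ on the radii through the midpoints of $G_i,G_j$ respectively. Put $\psi(u)=2\log|(u-z)/(u-w)|$. Expanding in Fourier series and extending $f$ harmonically, we find
\[
\sigma(\psi,f)=f(w)-f(z),\qquad Q:=e^{\sigma(\psi)^2/2}=\frac{|1-\bar zw|^2}{(1-|z|^2)(1-|w|^2)}\asymp\theta^{-2}.
\]
Let $w_0,z_0$ be the corresponding points of the $\zeta$-disc. The expression for $Q$ is M\"obius invariant. By \eqref{mob}, both $1-|w_0|$ and $1-|z_0|$ are at least $c\theta R/n$. Put $\Psi=\prod_l(\zeta_l-z_0)/(\zeta_l-w_0)$, the product being over the particles. Since $\E\log|\Psi|=O(|z_0|^n+|w_0|^n)$, we have $|\Psi|^2=\exp(\oS_\psi+O(\theta))$.

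For a polynomial $\varphi$ of degree less than $n$ set
\[
V\varphi=\varphi+(w_0-z_0)\frac{\varphi-\varphi(w_0)}{\zeta-w_0},\qquad B\varphi=\frac{(w_0-z_0)\varphi(z_0)}{\zeta-w_0}.
\]
Then $(V\varphi)(z_0)=\varphi(w_0)$, and hence $\frac{\zeta-z_0}{\zeta-w_0}\varphi=(1+B)V\varphi$. The operator $V$ is unipotent and $B$ has rank one. So, if $\Omega$ now denotes the normalized Vandermonde determinant,
\[
\Psi\Omega=\Omega+\widehat B\Omega .
\]

In $L_2(\mm/n)$ the operator $Q^{-1/2}B$ is a multiple, of modulus at most $1$, of $\langle\,\cdot\,,\mathsf b\rangle\mathsf a$, where
\[
\mathsf a=\frac{(1-|w_0|^2)^{1/2}}{\zeta-w_0},\qquad \mathsf b=(1-|z_0|^2)^{1/2}\,\frac{1-(\bar z_0\zeta)^n}{1-\bar z_0\zeta}.
\]
The function $|\mathsf a|^2/n$ is a Poisson kernel of height $O(1/\theta R)$. Its $\mm$-integral over an arc thus differs by $O(\theta)$ from the harmonic measure of that arc. It follows that $\|\mathsf a\|\le1+C\theta$ and that the part of $\mathsf a$ outside $G_i$ has norm $O(\theta^{1/2})$. Likewise $\|\mathsf b\|\le1$, and the part of $\mathsf b$ outside $G_j$ has norm $O(\theta^{1/2})$.

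For $A$ of rank one, $\widehat A$ is the product of a creation and an annihilation operator, so $\|\widehat A\|\le\|A\|$ on antisymmetric functions. Hence $Q^{-1/2}\Psi\Omega=\widehat B_1\Omega+O(\theta^{1/2})$, where $B_1=Q^{-1/2}1_{G_i}B1_{G_j}$ and $\|\widehat B_1\|\le1+C\theta$. The operator $\widehat B_1$ preserves $X_J$ and adds $e$ to $Z$. Thus for every measurable set $\mathcal A$,
\begin{equation}\label{move}
\E\bigl[Q^{-1}e^{\oS_\psi};\,(X_J,Z-e)\in\mathcal A\bigr]\le\Prob\bigl((X_J,Z)\in\mathcal A\bigr)+C\theta^{1/2}.
\end{equation}

Write $\psi=\psi_1+\psi_2+\psi_3$, where $\psi_1=\sum(\Sigma^{-1}e)_l\phi_l$, the function $\psi_2$ is the projection of $\psi$ onto $\KK^\perp$, and $\psi_3\in\KK$. For $f\in\KK$ we have $\sigma(\psi_1,f)=f|_{G_i}-f|_{G_j}$, so
\[
\sigma(\psi_3,f)=(f(w)-f|_{G_i})-(f(z)-f|_{G_j}).
\]
The Poisson kernel at $w$ is $O(\theta)$ outside $G_i$, and similarly for $z$. Hence the right side is $O(\theta\sigma(f))$, and $\sigma(\psi_3)\le C\theta$. Consequently
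\[
Q^{-1}e^{\oS_\psi}=\frac{\gamma(Z-e)}{\gamma(Z)}\,\exp\Bigl(\oS_{\psi_2}-\frac{\sigma(\psi_2)^2}2\Bigr)\exp\bigl(\oS_{\psi_3}+O(\theta)\bigr).
\]
By Proposition~\ref{Pproj}, $|\psi_l|_*\lesssim\theta^{-1}$. The variable $\oS_{\psi_3}$ is $\FF$-measurable, and $\|\oS_{\psi_3}\|_2\lesssim\theta$ by \eqref{var}. By Proposition~\ref{Pgauss}, $\oS_{\psi_2}$ is within $\lesssim\theta^3$ in $L_2$ of a Gaussian variable $Y$ independent of $\FF$. The variable $\exp(Y-\sigma(\psi_2)^2/2)$ has mean $1$ and $L_2$-norm at most $Q$. Using $e^x\ge1+x$, we obtain
\begin{equation}\label{lower}
\E[Q^{-1}e^{\oS_\psi}\mid\FF]\ge\frac{\gamma(Z-e)}{\gamma(Z)}(1-r),\qquad 0\le r\le1,\quad\E r\lesssim\theta .
\end{equation}

Let $p(t)$, $t\in Z+\ZZ^{k-1}$, be the conditional probabilities of $Z$ given $X_J$, and put $h=p/\gamma$. Let $\mathcal E$ be the ellipsoid $t\cdot\Sigma^{-1}t\le\frac14\log(1/\theta)$, and $\mathcal E'$ its $k$-neighbourhood. Since $\Sigma\ge c$, on $\mathcal E'$ we have $\gamma(t)\gtrsim\theta^{1/4}$ and $\gamma(t)/\gamma(t+e)\le C\theta^{-1/4}$. Apply \eqref{move} and \eqref{lower} to the set where $t\in\mathcal E'$ and $h(t+e)>h(t)$. This gives
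\[
\E\sum_{t\in\mathcal E'}\gamma(t)\bigl(h(t+e)-h(t)\bigr)_+\lesssim\theta^{1/2}.
\]
The bound holds for all $e=\pm e_l$, and any two lattice points of $\mathcal E$ are joined by a nearest neighbour path in $\mathcal E'$. Hence the mean oscillation of $h$ on $\mathcal E$ is $\lesssim\theta^{1/4}$.

By Proposition~\ref{Pgauss}, $\Prob(Z\notin\mathcal E)\lesssim\theta^c$. On each unit cube, $\gamma$ is bounded above and below by constant multiples of the masses that $\mathcal N(0,2\Sigma)$ and $\mathcal N(0,\Sigma/2)$, respectively, give to the cube. So $c\le\vartheta\le C$, the laws $\DD_t$ have uniform Gaussian tails, and $\DD_t(\mathcal E)\ge1-C\theta^c$. Thus $p$ is close in mean $\ell_1$-distance to a multiple of $\gamma1_{\mathcal E}$, and normalizing proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
For finite $n$ the assertions about $Z$ follow from Propositions~\ref{Pproj}--\ref{Pdisc}. If $\sigma(f_1)=0$, they imply the assertion about $f$. Otherwise $\oS_f-\oS_{f_0}=c\cdot Z+Y+r$, where $Y\sim\mathcal N(0,\sigma(f_1)^2)$ is independent of $(X_J,Z)$ and $\E|r|=O(R^{-1/32})$. The conditional density of $c\cdot Z+Y$ is bounded. So dropping $r$ changes the conditional distribution function by $O(\E[|r|\mid X_J]^{1/2})$, and Proposition~\ref{Pdisc} applies.

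For $n=\infty$, fix $R$ and let $n\to\infty$. If $\varepsilon>0$, take admissible spacings $\varepsilon+O(1/n)$ and shift the lattice by $n^{-1/2}$, so that each site eventually lies in the same half-open interval as its limit. The kernels converge locally uniformly. Hence the laws of the configurations in a bounded interval converge in total variation, corresponding sites being identified. The functions $f$, $f_0$, $\phi_j$ are continuous with compact support, and the weights of $\DD_t$ are continuous in $t$. The estimates therefore pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
On the reference circle take a smooth $\chi$ equal to $1$ on $G_1$ and to $0$ on $G_2$. Its Fourier sum $\chi_d$ is a rational function of $\zeta$ with at most $2d$ poles, none on the circle. Hence $(1-P^X)\chi_dP^X$ has rank at most $2d$. The singular values of $(1-P^X)\chi P^X$ are $(\lambda_i(1-\lambda_i))^{1/2}$. Arranging them in decreasing order, we get
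\begin{equation}\label{decay}
\lambda_i(1-\lambda_i)\le C_Mi^{-M}\quad\text{for every }M,
\end{equation}
uniformly in $X_J$, $n$, $\varepsilon$ and $R$. Both sums in the theorem are therefore bounded.

Given $X_J$, the number $N_1$ is a sum of independent Bernoulli variables with parameters $\lambda_i$ \cite{HKPV}. By Proposition~\ref{Pdisc} it suffices to treat a deterministic sequence of spectra that satisfy \eqref{decay} and whose Bernoulli sums, after translation, approach $\DD_s$ in total variation. Passing to a subsequence, assume that $s$ converges modulo $1$ and that each $\lambda_i$ converges, eventually staying on one side of $1/2$. By \eqref{decay}, the generating functions
\[
\prod_{\lambda_i\le1/2}(1-\lambda_i+\lambda_iz)\prod_{\lambda_i>1/2}\bigl(\lambda_i+(1-\lambda_i)/z\bigr)
\]
converge locally uniformly in $\mathbb C\setminus\{0\}$. Up to a monomial factor the limit must be $\sum_m\gamma(s+m)z^m$. By the Jacobi triple product, its zeros are simple and lie at $-e^{t/\Sigma}$, $t\in s+\frac12+\ZZ$. So the limits of the $\lambda_i$ in $(0,1)$ are exactly the numbers $(1+e^{t/\Sigma})^{-1}$. Dominated convergence, justified by \eqref{decay}, finishes the proof.
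\end{proof}

We turn to Theorem~\ref{T2}, beginning with a Gaussian computation. Let $A$ be a union of $k$ separated arcs $A_j$. Define $\vartheta_A$ and $\Lambda(A)$ as for $J$. Map $A_j$ onto $[-1,1]$ by a M\"obius transformation, write its points as $-\cos s$ with $0\le s\le\pi$, and for $\alpha=(j,m)$, $m\ge1$, put
\[
\mathsf c_\alpha=\frac2{\sqrt m}\cos(ms)\,1_{A_j},\qquad \mathsf s_\alpha=\frac2{\sqrt m}\sin(ms)\,1_{A_j}.
\]
Then $\tilde{\mathsf s}_\alpha=-\mathsf c_\alpha$ on $A_j$ and $\int\mathsf c_\alpha\,d\mathsf s_\beta=2\pi\delta_{\alpha\beta}$. The functions $\mathsf s_{(j,m)}$ form an orthonormal basis of $\HH(A_j)$. The Gram matrix of all the $\mathsf s_\alpha$ is invertible and has the form $1+\sB_A$, where the diagonal blocks of $\sB_A$ vanish. By \eqref{forms}, for $u\in A_i$, $u'\in A_j$ and $i\ne j$,
\begin{equation}\label{log}
2\log|u-u'|=-\sum_{\alpha,\beta}(\sB_A)_{\alpha\beta}\,\mathsf c_\alpha(u)\mathsf c_\beta(u')+(\text{a function of }u)+(\text{a function of }u').
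\end{equation}
This is the cosine series of a smooth function, so the entries of $\sB_A$ decay rapidly.

\begin{Proposition}\label{Pdet}
We have $\det(1+\sB_A)=\vartheta_A(0)^2\Lambda(A)^{-1/4}$.
\end{Proposition}

\begin{proof}
Both sides are M\"obius invariant, so let $A=J\subset\RR$. We first compute a related determinant by a resolvent argument, as in the calculation of fermionic entropies in \cite{CH}.

Put $\rho_j=|x-b_j|/|x-a_j|$, $\rho=\prod\rho_j$ and $\mathcal L=L_2(J,\rho^{-1/2}dx)$. Let $\sC_0$ be the block diagonal part of $\sC$. The difference $\sC-\sC_0$ has a smooth kernel and is of trace class. For $0\le\nu\le1/2$ the operator $L_\nu=\cos\pi\nu+\sin\pi\nu\cdot\sC$ is invertible on $\mathcal L$, and Carleman's formula reads $L_\nu^{-1}=\rho^\nu L_{-\nu}\rho^{-\nu}$. The same holds blockwise, with $\rho_j$ in place of $\rho$, for the operator $L^0_\nu$ built from $\sC_0$. Since $\partial_\nu L_\nu=\pi\cot\pi\nu\cdot L_\nu-\pi/\sin\pi\nu$, we obtain
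\begin{multline*}
\partial_\nu\log\det\bigl(L_\nu(L_\nu^0)^{-1}\bigr)=-\frac\pi{\sin\pi\nu}\tr\bigl(L_\nu^{-1}-(L_\nu^0)^{-1}\bigr)\\
=\nu\sum_j\int_{J_j}d\log\frac\rho{\rho_j}=2\nu\log\Lambda(J).
\end{multline*}
Here the $j$-th diagonal block has kernel $\rho_j^\nu(x)\rho_j^{-\nu}(y)$ times a smooth function, so its trace is the integral over the diagonal. Thus $\det(\sC\sC_0^{-1})=\Lambda(J)^{1/4}$.

Let $p_j$ be the arcsine probability density on $J_j$. These functions span the kernel of $\sC_0$ in $L_p$, $1<p<2$. Hence
\[
\mathsf R\varphi=\sC_0^{-1}\varphi-\sum_jp_j\int_{J_j}\sC_0^{-1}\varphi
\]
is the solution of $\sC_0\mu=\varphi$ with zero mass on each $J_j$, and $\mathsf R(-\mathsf c_\alpha')=\mathsf s_\alpha'$. For $\mu$ with zero masses, \eqref{log} gives
\[
(\sC-\sC_0)\mu=-\sum\mathsf c_\alpha'\,(\sB_J)_{\alpha\beta}\,\frac1{2\pi}\int\mathsf c_\beta\mu .
\]
Therefore $\det(1+\sB_J)=\det(1+(\sC-\sC_0)\mathsf R)$. The last operator is a rank $k$ perturbation of $\sC\sC_0^{-1}$. The function
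\[
q_j(x)=\frac{\rho(x)^{1/2}}{\pi(b_j-x)}\prod_{i\ne j}\rho_i(b_j)^{-1/2}
\]
satisfies $\sC q_j=0$ by the Plemelj formulas, and $p_j-q_j\in\mathcal L$. So $\sC^{-1}(\sC-\sC_0)p_j=p_j-q_j$, and
\[
\det(1+\sB_J)=\Lambda(J)^{1/4}\det\Bigl(\int_{J_i}q_j\Bigr)=\Lambda(J)^{1/4}\,\mathcal P\prod_{i\ne j}|a_i-b_j|^{1/2},
\]
where
\[
\mathcal P=\Bigl|\det\Bigl(\frac1\pi\int_{J_i}\frac{x^{m-1}dx}{|w(x)|}\Bigr)_{i,m\le k}\Bigr|,\qquad w^2=\prod_j(x-a_j)(x-b_j).
\]
Taking the residue at infinity shows that the alternating sum of the rows is $\pm(0,\dots,0,1)$. So $\mathcal P$ is unchanged if we restrict to $i,m<k$.

By reflection, $\frac12d(\phi_j+i\tilde\phi_j)$ extends to a holomorphic differential on the curve. Its period around $J_1\cup\dots\cup J_l$ is $\delta_{lj}$, and its period around $G_l$ is $2\pi i\Sigma_{lj}$. In this basis the zero characteristic corresponds to the partition of the branch points into $\{a_j\}$ and $\{b_j\}$. Thomae's formula \cite[Ch.~III]{Fay}, \cite[Ch.~IIIa, \S8]{Mum} then states that
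\[
\vartheta(0)^2=\mathcal P\prod_{i<j}\bigl(|a_i-a_j|\,|b_i-b_j|\bigr)^{1/2}.
\]
Substitution proves the proposition.
\end{proof}

For $A\subset\TT_n$ let $j_A$ be the density of $X_A$ with respect to $\sum_l\mm^{\otimes l}/l!$, and let $H(A)=-\E\log j_A(X_A)$ be its entropy. Hadamard's inequality gives $j_A\le1$, and together with Jensen's inequality this yields $0\le H(A)\le\mm(A)$. We have $I(J)=\sum H(J_j)-H(J)$.

Write $H(\ell)$ for the entropy of an arc of measure $\ell$, interpolated linearly in the lattice case. By strong subadditivity this function is concave. Put $\ch\ell=\frac n\pi\sin\frac{\pi\ell}n$, $l_j=\mm(J_j)$ and $g_j=\mm(G_j)$.

\begin{Proposition}\label{Pent}
With an error $\lesssim R^{-\delta}$,
\[
\sum_jH(n-g_j)-(k-1)H(n)-H(J)=\II(J)+\frac{k-1}2+\frac18\sum_j\log\frac{\ch{g_j}}{\ch{l_j}} .
\]
\end{Proposition}

\begin{proof}
The configuration outside any one gap determines all the $N_j$. So, by the chain rule, the left side equals $H(Z\mid X_J)+\Gamma$. Here $H(Z\mid X_J)$ is the discrete conditional entropy, and
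\[
\Gamma=\sum_jI(X_{G_j};X_{G\setminus G_j}\mid\FF)-I(X_{G_1};\dots;X_{G_k}\mid\FF)
\]
is a combination of conditional mutual informations.

Let $p,p'$ be probability measures on the same translate of $\ZZ^{k-1}$. By H\"older's inequality their entropies differ by at most
\[
C\sum|p-p'|^{k/(k+1)}\le C\Bigl(\sum|p(t)-p'(t)|(1+|t|)\Bigr)^{k/(k+1)} .
\]
The second moments of $Z$ and of $\DD_t$ are $\lesssim1$. So Proposition~\ref{Pdisc} and the Cauchy--Schwarz inequality let us replace $\Law(Z\mid X_J)$ by $\DD_Z$. The entropy of $\DD_t$ is a Lipschitz function of $t$: up to sign, its gradient is the covariance of $\frac12y\cdot\Sigma^{-1}y$ and $\Sigma^{-1}y$ for $y\sim\DD_t$. So Proposition~\ref{Pgauss} lets us replace $Z$ by a Gaussian vector. With an error $\lesssim R^{-\delta}$ we get
\begin{equation}\label{HZ}
H(Z\mid X_J)=\frac{k-1}2+\frac12\log\det(2\pi\Sigma)+\int_{[0,1]^{k-1}}\vartheta\log\vartheta .
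\end{equation}

Now let $\sB=\sB_G$, where the coordinate on each gap sends the midpoint of the complementary arc to infinity. Integration by parts in \eqref{log} gives $|\sB_{(i,m),(j,m')}|\lesssim(mm')^{-4}$. Extend $\mathsf c_\alpha$ linearly across the components of $J$, and let $f_\alpha$ be the projection of this extension onto $\KK^\perp$. Then $|f_{(j,m)}|_*\lesssim m^2$. By \eqref{forms}, the $f_\alpha$ form the basis of $\KK^\perp$ dual to the $-\tilde{\mathsf s}_\alpha$, so their Gram matrix is $(1+\sB)^{-1}$.

Put $U_\alpha=\oS_{f_\alpha}$ and $W(y)=\frac12y\cdot\sB y$. Given $\FF$, the variable $U_{(j,m)}$ differs from $S_{\mathsf c_{(j,m)}}$ by a constant. By \eqref{log}, the conditional law of $(X_{G_j})_j$ is therefore $e^{-W(U)}$ times a product measure, and $W(U)$ is bounded. A Gaussian sequence $Y$ with covariance $(1+\sB)^{-1}$ has a law of the same form: its density with respect to the standard Gaussian product measure is $\det(1+\sB)^{1/2}e^{-W}$.

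Apply Proposition~\ref{Pgauss} to the coordinates with $m\le d=\lceil R^{1/200}\rceil$, and sample the other coordinates of $Y$ from their conditional law. Then $Y$ is independent of $\FF$, and
\begin{equation}\label{cost}
\sum_{\alpha,\beta}|\sB_{\alpha\beta}|\,\|U_\alpha-Y_\alpha\|_2\bigl(\|U_\beta\|_2+\|Y_\beta\|_2\bigr)\lesssim d^3R^{-1/32}+d^{-1}\lesssim R^{-\delta}.
\end{equation}

We compare the informations by the shadow coupling of Eckstein and Nutz \cite{EN}. Group the gaps into blocks and condition on $\FF$. Let $\xi=(\xi_b)$ be the configurations in the blocks, and $\xi'=(\xi'_b)$ the corresponding parts of $Y$. The law of each of $\xi,\xi'$ minimizes $I+\E W$ among the laws with the same block marginals, where $I$ is the mutual information of the blocks. Indeed, its logarithmic density with respect to the product of its marginals is $-W$ plus integrable functions of single blocks. So the excess of $I+\E W$ for any competitor is a relative entropy.

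Given $\xi$, sample $\xi_b''$, independently for different $b$, from the conditional law of $\xi'_b$ given $\xi_b$. Then $(\xi_b,\xi_b'')$ has the law of $(\xi_b,\xi_b')$, and $I(\xi'')\le I(\xi)$ by data processing. Hence
\[
I(\xi')-I(\xi)\le\E W(\xi'')-\E W(\xi').
\]
Compare both terms on the right with $\E W(U)$ and average over $\FF$. The result is bounded by the left side of \eqref{cost}. The same argument applies with $\xi$ and $\xi'$ exchanged. Thus $\Gamma$ is within $\lesssim R^{-\delta}$ of its analogue for $Y$.

This analogue is the sum of the mean relative entropies of the $k$ parts of $Y$, each conditioned on the others, minus the relative entropy of $Y$; all are taken with respect to standard Gaussian measures. Given the other parts, the $j$-th part is a standard Gaussian sequence shifted by $-(\sB Y)_j$. Since $\tr\sB=0$, the analogue equals
\[
\tfrac12\tr\sB^2(1+\sB)^{-1}+\tfrac12\tr\sB(1+\sB)^{-1}-\tfrac12\log\det(1+\sB)=-\tfrac12\log\det(1+\sB).
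\]
By Proposition~\ref{Pdet} this is $\frac18\log\Lambda(G)-\log\vartheta_G(0)$.

It remains to pass from $G$ to $J$. Computing cross-ratios with chords of $\TT_n$, we find $\log\Lambda(G)-\log\Lambda(J)=\sum\log(\ch{g_j}/\ch{l_j})$, up to a rounding error $\lesssim1/R$ on a lattice. Let $\phi_i^*$ and $\Sigma^*$ be the analogues of $\phi_i$ and $\Sigma$ for $G$. The span of the $\phi_j$ consists of the functions that are constant on each gap and whose conjugates are constant on each $J_j$. So conjugation maps the span of the $\phi_i^*$ isometrically onto it. The matrix $M=(\int\phi_j\,d\phi_i^*)$ is integral and unimodular, and \eqref{forms} gives $4\pi^2\Sigma^*=M^T\Sigma^{-1}M$. Therefore
\[
\vartheta_G(0)=\sum_me^{-m\cdot\Sigma^{-1}m/2}=\det(2\pi\Sigma)^{1/2}\,\vartheta(0).
\]
Adding \eqref{HZ} completes the proof.
\end{proof}

Put
\[
r(\ell)=H(\ell)-\frac\ell n\Bigl(H(n)+\frac12\Bigr)-\frac18\log\ch\ell .
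\]
Since $\sum(l_j+g_j)=n$, Proposition~\ref{Pent} can be rewritten as
\begin{equation}\label{main}
I(J)-\II(J)=\sum_j\bigl(r(l_j)-r(n-g_j)\bigr)+O(\kappa^CR^{-\delta}).
\end{equation}
We show that $r$ is almost constant by applying \eqref{main} to short intervals, for which its left side is small.

\begin{Proposition}\label{Pmix}
Suppose that on $\TT_n$ the arcs $J_j$ have length $a\ge1$ and lie at mutual distances at least $g\ge10a$. Then $I(J)+|\II(J)|\le C(a/g)^c$.
\end{Proposition}

\begin{proof}
The function $\sum m_j\phi_j$ changes by at least $c|m|$ across one of the $J_j$. So \eqref{sigma} gives $\Sigma\ge c\log(g/a)$, and $\vartheta=1+O((a/g)^c)$. Also $\log\Lambda(J)=O(a^2/g^2)$. This bounds $\II(J)$.

Let $K=1_JP1_J$, and let $K_0$ be its block diagonal part. Both act in the finite-dimensional space $\bigoplus1_{J_j}\operatorname{ran}P$. The corresponding determinantal laws arise by measuring positions in the quasi-free states with covariances $K$ and $K_0$. Quantum relative entropy does not increase under measurement \cite{Lin}. Hence
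\[
I(J)\le\tr\mathsf h(K_0)-\tr\mathsf h(K),\qquad \mathsf h(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda).
\]
Extend $\mathsf h$ by zero outside $[0,1]$. Under a self-adjoint rank one perturbation of norm $t$, the eigenvalues sweep disjoint intervals of total length $t$. So $\tr\mathsf h$ changes by at most $\|\mathsf h'\|_2\sqrt t$.

The function $(n\sin(\pi(x-y)/n))^{-1}$ is holomorphic and $O(1/g)$ when $x,y$ lie in complex discs of radius $a$ about the midpoints of two different arcs. Its Taylor series represents $K-K_0$ as a sum of self-adjoint rank one operators, with boundedly many of norm $O(2^{-p-q}a/g)$ for each pair $p,q\ge0$. Thus $I(J)\le C\sqrt{a/g}$.
\end{proof}

\begin{Proposition}\label{Pone}
There are absolute constants $C,\delta>0$ and numbers $c_{n,\varepsilon}$ such that $|r(\ell)-c_{n,\varepsilon}|\le C\ch\ell^{-\delta}$ whenever $\ch\ell\ge C$.
\end{Proposition}

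\begin{proof}
We use two or three arcs $J_j$ of equal length $a$, placed within distance $CR$ of the origin and separated by gaps of length at least $cR$. By \eqref{mob}, $c_0$ is then an absolute constant and $\kappa\asymp R/a$.

The function $H_0(\ell)=H(\ell)-\ell H(n)/n$ is concave, and $0\le H_0(\ell)\le\ell$. Fix a large $M$. Take $k=2$, one gap of length $g=R\le n/2$, and $a=g/M+O(1)$; on a lattice let $a$ and $g$ be multiples of $\varepsilon$. Proposition~\ref{Pent} and $I(J)\ge0$ give, for large $g$,
\[
H_0(g+2a)+H_0(n-g)\le2H_0(a)+C_M .
\]
Iterating, we find $H_0(\ell)\le C_\beta\ch\ell^{\beta/2}$ for every $\beta>0$ and all large $\ch\ell$. By concavity,
\begin{equation}\label{lip}
|r(\ell')-r(\ell)|\le C_\beta|\ell'-\ell|\,\ch\ell^{\beta/2-1}\qquad\text{if }|\ell'-\ell|\le\ch\ell/2 .
\end{equation}

Fix $\beta$ so small that the error in \eqref{main} is a negative power of $R$ for $\kappa\le CR^{2\beta}$. Let $k\in\{2,3\}$ and $t_1+\dots+t_k=n$, with $R\le\min(t_j,n-t_j)\le3R$. Let $R^{1-2\beta}\le a\le R^{1-\beta}$, and take gaps of lengths $t_j-a$. Then \eqref{main}, \eqref{lip} and Proposition~\ref{Pmix} yield
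\begin{equation}\label{fe}
\sum_jr(n-t_j)=k\,r(a)+O(R^{-\delta}).
\end{equation}
The left side does not depend on $a$. With $k=2$ this gives $r(a)-r(a')=O(a^{-\delta})$ for $a\le a'\le\min(2a,(n/2)^{1-\beta})$. Put $c_{n,\varepsilon}=r((n/2)^{1-\beta})$ and $r_0=r-c_{n,\varepsilon}$. Summing over dyadic scales, we get $r_0(a)=O(a^{-\delta})$ for large $a\le(n/2)^{1-\beta}$. For $k=2$ and $k=3$, relation \eqref{fe} now becomes
\[
r_0(t)+r_0(n-t)=O(\ch t^{-\delta}),\qquad r_0(t_1+t_2)=r_0(t_1)+r_0(t_2)+O(R^{-\delta}).
\]

The following statements hold up to $O(n^{-\delta})$. First, $4r_0(n/5)=r_0(4n/5)=-r_0(n/5)$, so $r_0(n/5)=0$. Hence $r_0$ has period $n/5$ on $[n/5,4n/5]$. Also $r_0(t)=\frac12r_0(2t)$ on $[n/5,2n/5]$. So the supremum of $|r_0|$ on $[n/5,4n/5]$ is at most half of itself, which means that it is $O(n^{-\delta})$.

For $t<n/5$ iterate $r_0(t)=\frac12r_0(2t)+O(t^{-\delta})$. For $t>4n/5$ use the relation between $r_0(t)$ and $r_0(n-t)$.
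\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
For fixed $J$, all $\ch{l_j}$ and $\ch{g_j}$ are at least $cR$. For finite $n$ the theorem thus follows from \eqref{main} and Proposition~\ref{Pone}. Now fix $R$ and let $n\to\infty$ as in the proof of Theorem~\ref{T1}. The densities $j_J$ and $j_{J_j}$ converge almost everywhere and lie in $[0,1]$, and the reference measures have bounded mass. So the entropies converge, and the theorem holds for $n=\infty$.
\end{proof}

Proposition~\ref{Pone} also shows that the mutual information between an arc and its complement is $\frac14\log\ch\ell+2c_{n,\varepsilon}+\frac12+O(\ch\ell^{-\delta})$. For the XX chain the logarithmic term was conjectured by Alcaraz and Rajabpour \cite{AR} and derived by St\'ephan \cite{Ste} from conformal field theory; see also \cite{KRV}.

\end{document}
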